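\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\mba}{\mathbf{a}}
\newcommand{\mbb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\eralm}{\textup{\textsc{eralm}}}
\newcommand{\seralm}{\textup{\textsc{S-eralm}}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\title{An Elementary Convergence Analysis of Sampling-Based Methods
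over Transport Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the convergence theorems of Hu, Li, Liu, and Meng for
entropy regularized alternating linearized minimization over transport
polytopes, without and with entrywise sampling. We give short proofs of both
bounds, with the original constants, using neither duality nor random matrix
theory. The hypotheses of the sampling theorem are random events and can be
read in two ways. If they hold almost surely, the theorem is true in full
generality, but only because they leave no room for sampling. If they hold
merely on the observed run, the theorem is false in general. Under this second
reading we prove the original bound, with the original probability, for square
blocks with uniform marginals and nonnegative gradients. Counterexamples show
that none of these three conditions can be dropped. The same proof covers
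arbitrary shapes and marginals once one condition number in the hypotheses is
replaced.
\end{abstract}

\section{Introduction}

The subject of this paper is the possibly nonconvex problem
\begin{equation}\label{eq:problem}
\min~f(X_1,\ldots,X_N),\quad\text{s.t.}~X_i\in\calU_i:=\calU(\mba_i,\mbb_i),
~i=1,\ldots,N,
\end{equation}
where $f$ is differentiable, $\mba_i\in\R_+^{m_i}$ and $\mbb_i\in\R_+^{n_i}$
are probability vectors, and
$$\calU(\mba,\mbb):=\{S\in\R_+^{m\times n}\mid S\one_n=\mba,~
S^\top\one_m=\mbb\}$$
is the polytope of transport plans. Hu, Li, Liu, and Meng \cite{hu} proposed
for it the entropy regularized alternating linearized minimization (\eralm)
method, and a variant (\seralm) that confines each subproblem to a random set
of entries. Their Theorems 1 and 2 bound the average stationarity violations
of the two methods; the second is their main result. All references to
\cite{hu} are to the arXiv text.

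Both methods are cyclic block conditional gradient methods \cite{beck} with an
inexact linear minimization oracle \cite{jaggi}. For nonconvex objectives, the
standard analysis telescopes the Frank--Wolfe gap \cite{lacoste,reddi}; see
\cite{braun} for a block version. The error caused by the entropy is
controlled by its range over the polytope, as in \cite{kerdoncuff}. We keep
these ideas.

The difficult part is the error caused by sampling. Following the work on
importance sparsification \cite{lisink,ligw}, the proof in \cite{hu}
introduces two auxiliary sequences of plans and passes to the dual
subproblems. It then invokes a perturbation estimate from \cite{ligw}, the
spectral norm theorem of Achlioptas and McSherry \cite{am}, and Hoeffding's
inequality. Spectral norm concentration also underlies the recent analysis of
semi-relaxed transport in \cite{ouyang}. We know of no other proof of the
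sampling theorem of \cite{hu}.

\subsection{Contributions and organization}

We first prove \cite[Theorem 1]{hu} with one application of the mean value
theorem per sweep (Theorem \ref{thm:full}).

The sampling theorem \cite[Theorem 2]{hu} supposes that the sampled
subproblems are feasible and that certain random matrices are well
conditioned, and it concludes with an unconditional probability. Taking these
hypotheses to hold almost surely, we prove the theorem in full (Theorem
\ref{thm:sure}). The proof shows that this case is degenerate: with two or
more iterations, every entry must be sampled.

One therefore wants a statement about those runs on which the hypotheses
happen to hold. \emph{We do not prove that statement in the generality of
\cite{hu}, because it is false} (Proposition \ref{prop:counter}). Theorem
\ref{thm:run} proves it for square blocks with uniform marginals and
nonnegative gradients, and gives a corrected form for all shapes and
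marginals. The simplification is that the sampled kernel is never shown to
approximate the full one. A well-conditioned square matrix has a permutation
along which all entries are large, and testing the sampled subproblem against
that one plan suffices. The only probabilistic estimate is Markov's inequality
for a scalar random variable.

Section \ref{sec:prelim} fixes notations and recalls the methods. Section
\ref{sec:conv} states the results, and section \ref{sec:concl} concludes. The
proofs are in Appendices \ref{app:full} and \ref{app:sample}, and the
counterexamples are in Appendix \ref{app:counter}.

\section{Preliminaries}\label{sec:prelim}

This section collects notations, two elementary inequalities, and the methods
under study.

\subsection{Notations}

We write $\inner{\cdot,\cdot}$ and $\norm{\cdot}$ for the Euclidean
(Frobenius) inner product and norm, $\norm{\cdot}_2$ for the spectral norm,
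and $\kappa(A):=\norm{A}_2/\sigma_{\min}(A)$ for the condition number, which
is $+\infty$ if $A$ is rank deficient. Entries of a matrix are denoted by the
corresponding lower-case letter. Inequalities, $\exp$, and $\log$ act
entrywise, $\odot$ is the entrywise product, and $0\log0:=0$.

\subsection{Negative entropy and diameter}

The negative entropy is $h(S):=\sum_{j,k}s_{jk}(\log s_{jk}-1)$. As in
\cite{hu}, put
$$\bar h:=-\min_ih(\mba_i\mbb_i^\top),\qquad
\bar d:=\max_i\min\{\sqrt{m_i}\norm{\mba_i}_\infty,
\sqrt{n_i}\norm{\mbb_i}_\infty\}.$$
For all $S,S'\in\calU_i$,
\begin{equation}\label{eq:basic}
-\bar h\le h(S)\le0,\qquad\norm{S-S'}^2\le2\bar d^2.
\end{equation}
Indeed, $h(S)\le0$ because $s_{jk}\le1$, and Jensen's inequality gives
$h(S)-h(\mba_i\mbb_i^\top)=\sum_{j,k}s_{jk}\log(s_{jk}/(a_{i,j}b_{i,k}))\ge0$.
By nonnegativity, $\norm{S}\le\min\{\norm{\mba_i},\norm{\mbb_i}\}\le\bar d$
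and $\inner{S,S'}\ge0$, which yields the last inequality.

\subsection{The two methods}

Fix a feasible $X^{(0)}$, a step size $\alpha\in(0,1]$, and $\lambda>0$.
Iteration $t$ visits the blocks $i=1,\ldots,N$ in order. For block $i$, it
forms the cost and the kernel
$$C_i^{(t)}:=\nabla_if(X_{<i}^{(t+1)},X_{\ge i}^{(t)}),\qquad
\Psi_i^{(t)}:=\exp(-C_i^{(t)}/\lambda),$$
computes a plan $\tilde X_i^{(t+1)}\in\calU_i$, and sets
$X_i^{(t+1)}:=(1-\alpha)X_i^{(t)}+\alpha\tilde X_i^{(t+1)}$.

In the \eralm~method, $\tilde X_i^{(t+1)}$ minimizes
$\inner{C_i^{(t)},S}+\lambda h(S)$ over $\calU_i$.

The \seralm~method has further parameters $\gamma\in[0,1]$ and
$n_{s,i}\in\mathbb{N}$. Let
\begin{equation}\label{eq:prob}
p_{i,jk}^{(t)}:=\gamma x_{i,jk}^{(t)}+(1-\gamma)
\frac{\sqrt{a_{i,j}b_{i,k}}}{\sum_{j',k'}\sqrt{a_{i,j'}b_{i,k'}}},\qquad
\pi_{i,jk}^{(t)}:=\min\{1,n_{s,i}p_{i,jk}^{(t)}\}.
\end{equation}
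Given the past, each position $(j,k)$ joins the sample $\calI_i^{(t)}$
independently with probability $\pi_{i,jk}^{(t)}$. The sampled kernel
$\hat\Psi_i^{(t)}$ has entries $\psi_{i,jk}^{(t)}/\pi_{i,jk}^{(t)}$ on
$\calI_i^{(t)}$ and $0$ elsewhere, and $\tilde X_i^{(t+1)}$ solves
\begin{equation}\label{eq:sub}
\min_S~\sum_{(j,k)\in\calI_i^{(t)}}s_{jk}
\log\frac{s_{jk}}{\hat\psi_{i,jk}^{(t)}},\quad
\text{s.t.}~S\in\calU_i,~~S=0\text{ outside }\calI_i^{(t)}.
\end{equation}
Up to the factor $\lambda$ and an additive constant, this is subproblem (3.11)
of \cite{hu}. All subproblems are solved exactly, and a run stops if
\eqref{eq:sub} is infeasible.

Unit total mass and feasibility of $X^{(0)}$ are also used throughout the
proofs in \cite{hu}, although the two theorems there do not repeat them.

\section{Convergence analysis}\label{sec:conv}

The stationarity violation at a feasible $X$, and its average along a run, are
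$$R(X):=\sum_{i=1}^N\max_{S\in\calU_i}\inner{\nabla_if(X),X_i-S},\qquad
\bar R:=\frac1{t_{\max}}\sum_{t=0}^{t_{\max}-1}R(X^{(t)}).$$
Both are nonnegative, since $S=X_i$ is allowed.

\begin{assumption}\label{ass:lip}
There is an $L>0$ with $\norm{\nabla_if(X)-\nabla_if(X')}\le L\norm{X-X'}$ for
all $i$ and all feasible $X,X'$.
\end{assumption}

Let $\underline f<f(X^{(0)})$ be a lower bound for the optimal value of
\eqref{eq:problem}, and let $\Delta:=f(X^{(0)})-\underline f$. We use the
parameters of \cite{hu},
\begin{equation}\label{eq:step}
t_{\max}\ge\frac{\Delta}{2\bar d^2LN(2\sqrt N+1)},\qquad
\alpha:=\frac1{\bar d}\sqrt{\frac{\Delta}{2LN(2\sqrt N+1)t_{\max}}},
\end{equation}
and abbreviate $E_0:=2\bar d(2N+1)\sqrt{L\Delta/t_{\max}}$. We begin with the
method without sampling; the proof is in Appendix \ref{app:full}.

\begin{theorem}[{\cite[Theorem 1]{hu}}]\label{thm:full}
Under Assumption \ref{ass:lip} and \eqref{eq:step}, the \eralm~method
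satisfies $0\le\bar R\le E_0+N\lambda\bar h$.
\end{theorem}

For the \seralm~method, fix constants $\nu\in(1/2,1]$ and
$c_1,c_2,\hat c_2,\eps,\zeta,\iota>0$, and put
\begin{gather*}
w_i:=\min_{j,k}
\frac{\sqrt{a_{i,j}b_{i,k}}}{\sum_{j',k'}\sqrt{a_{i,j'}b_{i,k'}}},\qquad
\rho_i:=(1-\gamma)w_in_{s,i},\qquad\ell_i:=\log(m_i+n_i),\\
c_3:=c_1(1+\eps+\zeta)\log^2(1+\eps),\qquad\delta_i:=c_3/\ell_i^2,\qquad
q_i:=\exp(-16\zeta^2\ell_i^4/\eps^4).
\end{gather*}
The size condition $m_i+n_i>e^{\sqrt{c_3}}$ of \cite{hu} says that
$\delta_i<1$. The further condition $m_i+n_i>152$ imposed there will not be
needed.

\begin{assumption}[{\cite[Assumption 3]{hu}}]\label{ass:sample}
For all $i$ and $0\le t\le t_{\max}$:
\begin{enumerate}
\item[(i)] $\norm{\Psi_i^{(t)}}_2\ge(m_i+n_i)^\nu/c_1$,
$\kappa(\Psi_i^{(t)})\le c_2$, and $\kappa(\hat\Psi_i^{(t)})\le\hat c_2$;
\item[(ii)] $n_{s,i}p_{i,jk}^{(t)}\le1$ for all $j,k$, and
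$\rho_i\ge8(m_i+n_i)^{1-2\nu}\ell_i^4/\log^4(1+\eps)$.
\end{enumerate}
\end{assumption}

Item (ii) implies that $\gamma<1$, that the marginals are positive, and that
\begin{equation}\label{eq:pi}
0<\rho_i\le\pi_{i,jk}^{(t)}=n_{s,i}p_{i,jk}^{(t)}\le1,\qquad
\sum_{j,k}\pi_{i,jk}^{(t)}=n_{s,i}.
\end{equation}
Let $\calH$ be the event that all subproblems \eqref{eq:sub} are feasible and
Assumption \ref{ass:sample} holds. Supposing $\calH$, Theorem 2 of \cite{hu}
asserts that
\begin{equation}\label{eq:main}
0\le\bar R\le E_0+2N\lambda\bar h
+\lambda\bar d\sum_{i=1}^N\sqrt{n_{s,i}+\iota m_in_i}\,\log\frac1{\rho_i}
+\lambda\sum_{i=1}^N\frac{\hat c_2c_3}{\ell_i^2-c_3}
\end{equation}
with probability at least
$$\Pi:=\prod_{i=1}^N\big[(1-2q_i)(1-e^{-2\iota^2m_in_i})\big]^{t_{\max}},$$
where a negative factor $1-2q_i$ is read as zero. The next two theorems treat
the two meanings of ``supposing $\calH$''. They are proved in Appendix
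\ref{app:sample}.

\begin{theorem}[{\cite[Theorem 2]{hu}}]\label{thm:sure}
Let Assumption \ref{ass:lip} and \eqref{eq:step} hold, and let $\delta_i<1$
for all $i$. If $\calH$ holds almost surely, then the \seralm~method satisfies
\eqref{eq:main} almost surely, hence with probability at least $\Pi$.
Moreover, in this case either $t_{\max}=1$ or $n_{s,i}=m_in_i$ for all $i$.
\end{theorem}

To cover runs that do discard entries, we must allow $\PP(\calH)<1$. The
relevant quantity is then a quantitative form of feasibility.

\begin{definition}
For a nonzero matrix $A\ge0$ and a transport polytope $\calU$, let
$$\kappa_{\calU}(A):=\min\{\theta\ge0\mid S\le\theta A/\norm{A}_2
\text{ for some }S\in\calU\}.$$
The value is $+\infty$ when the support of $A$ carries no plan. Let $\calH'$
be the event $\calH$ with $\kappa(\hat\Psi_i^{(t)})$ replaced by
$\kappa_{\calU_i}(\hat\Psi_i^{(t)})$.
\end{definition}

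\begin{theorem}\label{thm:run}
Let Assumption \ref{ass:lip} and \eqref{eq:step} hold. Suppose that, for all
$i$, $\delta_i<1$ and $\nabla_if\ge0$ on the feasible region. Then there is an
event $\calG$ with $\PP(\calG)\ge\prod_i(1-q_i)^{t_{\max}}\ge\Pi$ for which
the \seralm~method has the following properties.
\begin{enumerate}
\item[(i)] On $\calG\cap\calH'$, inequality \eqref{eq:main} holds, and so does
the sharper bound
\begin{equation}\label{eq:sharp}
\bar R\le E_0+N\lambda\bar h
+\lambda\sum_{i=1}^N\log\frac{\hat c_2\delta_i}{\rho_i}.
\end{equation}
\item[(ii)] If $m_i=n_i$ and $\mba_i=\mbb_i=\one_{n_i}/n_i$ for all $i$, then
$\calH\subseteq\calH'$. Thus both bounds hold on $\calG\cap\calH$.
\end{enumerate}
\end{theorem}

\begin{remark}
The sign condition says that $\psi_{i,jk}^{(t)}\le1$. This inequality is used
without comment in the variance estimate of \cite[Appendix B]{hu}. The
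equimass discretizations in \cite[section 5]{hu} have square blocks, uniform
marginals, and nonnegative gradients.
\end{remark}

\begin{remark}
Suppose that a square sampled subproblem has the solution
$\mathrm{Diag}(\mathbf u)\hat\Psi\,\mathrm{Diag}(\mathbf v)$ with
$\mathbf u,\mathbf v>0$. Then
$\sigma_{\min}(\hat\Psi)\norm{\mathbf v}\le\norm{\hat\Psi\mathbf v}
\le\norm{\mba}/\min_ju_j$, so
$$\kappa_{\calU}(\hat\Psi)
\le\norm{\hat\Psi}_2\norm{\mathbf u}_\infty\norm{\mathbf v}_\infty
\le\kappa(\hat\Psi)\,\norm{\mba}\,\frac{\max_ju_j}{\min_ju_j}.$$
Hence $\kappa_{\calU}(\hat\Psi)\le\kappa(\hat\Psi)$ for large $n$ if
$n\norm{\mba}_\infty$ and the oscillation of $\log\mathbf u$ are bounded.
These two conditions are among the hypotheses of Theorem 1 in the current
arXiv version of \cite{lisink}.
\end{remark}

None of the three conditions behind Theorem \ref{thm:run} (ii) can be omitted.
The following is proved in Appendix \ref{app:counter}.

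\begin{proposition}\label{prop:counter}
Each of the following classes contains an instance with $N=1$ and linear $f$,
satisfying Assumption \ref{ass:lip}, \eqref{eq:step}, and
$m_1+n_1>\max\{152,e^{\sqrt{c_3}}\}$, for which $\Pi\ge0.99$ and yet
$\PP(\calH\text{ holds and \eqref{eq:main} fails})\ge0.99$:
\begin{enumerate}
\item[(a)] uniform marginals and nonnegative gradient;
\item[(b)] a square block and nonnegative gradient;
\item[(c)] a square block and uniform marginals.
\end{enumerate}
\end{proposition}

In particular, conditioning on $\calH$ does not rescue the general statement.
The step that fails in cases (a) and (b) is the perturbation estimate (B.3) of
\cite{hu}. A sampled kernel can be well conditioned while every plan it
supports uses arbitrarily expensive entries.

\section{Conclusions}\label{sec:concl}

The bounds of \cite{hu} reduce to estimating the error of each linear
minimization. With sampling, a single plan dominated by the sampled kernel
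controls this error. The spectral condition number supplies such a plan for
square blocks with uniform marginals, but not in general. The hypotheses
remain strong: the proof of Theorem \ref{thm:run} shows that they bound the
linearized cost itself, and not only its excess over the optimum. Guarantees
under conditions that can be checked before sampling are left for future work.

\appendix

\section{Convergence of the \textsc{eralm} method}\label{app:full}

Both methods are handled by one lemma. Denote the error of the linear
minimization by
$$g_i^{(t)}:=\inner{C_i^{(t)},\tilde X_i^{(t+1)}}
-\min_{S\in\calU_i}\inner{C_i^{(t)},S}.$$

\begin{lemma}\label{lem:descent}
Let Assumption \ref{ass:lip} and \eqref{eq:step} hold. For any choice of the
plans $\tilde X_i^{(t+1)}\in\calU_i$,
$$\bar R\le E_0+\frac1{t_{\max}}\sum_{t=0}^{t_{\max}-1}\sum_{i=1}^Ng_i^{(t)}.$$
\end{lemma}

\begin{proof}
Fix $t$, write $X=X^{(t)}$ and $X^+=X^{(t+1)}$, and drop the other
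superscripts. Let $Q$ be the product of the segments $[X_i,X_i^+]$. It is
feasible, it has diameter at most $\alpha\bar d\sqrt{2N}$ by \eqref{eq:basic},
and each $C_i$ is the value of $\nabla_if$ at a point of $Q$. Hence
\begin{equation}\label{eq:swap}
|\inner{\nabla_if(Y)-C_i,X_i-S}|\le\beta:=2\alpha L\bar d^2\sqrt N
\qquad\text{for all }Y\in Q,~S\in\calU_i.
\end{equation}
The mean value theorem gives a $Y\in Q$ with
$f(X)-f(X^+)=\alpha\sum_i\inner{\nabla_if(Y),X_i-\tilde X_i}$. Applying
\eqref{eq:swap} first at $X$ and then at this $Y$, we get
$$R(X)\le\sum_i\big(\inner{C_i,X_i-\tilde X_i}+g_i\big)+N\beta
\le\frac{f(X)-f(X^+)}{\alpha}+2N\beta+\sum_ig_i.$$
After averaging over $t$, the first two terms on the right contribute at most
$\Delta/(\alpha t_{\max})+4N^{3/2}\alpha L\bar d^2$. Put $M:=2N(2\sqrt N+1)$,
so that $4N^{3/2}\le M\le(2N+1)^2$. By \eqref{eq:step}, each of these two
summands is at most $\bar d\sqrt{ML\Delta/t_{\max}}\le E_0/2$.
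\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:full}]
For every $S\in\calU_i$, optimality and \eqref{eq:basic} give
$$\inner{C_i^{(t)},\tilde X_i^{(t+1)}-S}
\le\lambda\big(h(S)-h(\tilde X_i^{(t+1)})\big)\le\lambda\bar h.$$
Thus $g_i^{(t)}\le\lambda\bar h$, and Lemma \ref{lem:descent} applies.
\end{proof}

\section{Convergence of the \textsc{S-eralm} method}\label{app:sample}

We omit the indices $i$ and $t$ whenever they are fixed.

\begin{proof}[Proof of Theorem \ref{thm:sure}]
Since $\rho_i\le1$ and $\delta_i<1$, the right-hand side of \eqref{eq:main} is
at least the bound in Theorem \ref{thm:full}. If $t_{\max}=1$, then
$\bar R=R(X^{(0)})$ is the same for both methods, and we are done. Let
$t_{\max}\ge2$. It suffices to show that $n_s=mn$ in each block. Then
\eqref{eq:pi} forces all inclusion probabilities to equal $1$, and the two
methods coincide.

With positive probability, the block draws all positions at $t=0$, and at
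$t=1$ draws exactly the set $\calF:=\{(j,k)\mid\pi_{jk}^{(1)}=1\}$. As $\calH$
is almost sure, it holds on some such run; fix one. The plan $\tilde X^{(1)}$
is positive. Otherwise a small move towards $\mba\mbb^\top>0$ would lower the
objective of \eqref{eq:sub}, because $x\log x$ has slope $-\infty$ at $0$. So
$X^{(1)}>0$, while the plan $\tilde X^{(2)}$ is supported on $\calF$.

If $\gamma>0$, then \eqref{eq:prob} and \eqref{eq:pi} give, for
$(j,k)\in\calF$,
$$0\ge\pi_{jk}^{(2)}-\pi_{jk}^{(1)}
=n_s\gamma\alpha\big(\tilde x_{jk}^{(2)}-x_{jk}^{(1)}\big).$$
Summing over $\calF$ shows that the positive plan $X^{(1)}$ has all its mass
on $\calF$. So $\calF$ contains every position.

If $\gamma=0$, then $\pi_{jk}^{(1)}$ is proportional to $\sqrt{a_jb_k}$, so
$a_j$ and $b_k$ are both maximal whenever $(j,k)\in\calF$. Since $\calF$
supports a plan, it meets every row and column. Thus $\mba$ and $\mbb$ are
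uniform, and again $\calF$ contains every position.

In both cases, $n_s=\sum_{j,k}\pi_{jk}^{(1)}=mn$.
\end{proof}

Theorem \ref{thm:run} rests on two lemmas. The first says that the sampled
kernel is unlikely to be small. Its proof is the usual exponential moment
argument \cite{chernoff}.

\begin{lemma}\label{lem:norm}
Consider a step at which $0\le\Psi\le1$, $\norm{\Psi}_2\ge(m+n)^\nu/c_1$,
$\delta<1$, and the inequalities of Assumption \ref{ass:sample} (ii) hold.
Then $n_s\ge m+n$ and, conditionally on the past,
$\PP(\norm{\hat\Psi}_2<1/\delta)\le q$.
\end{lemma}

\begin{proof}
Let $Z:=\sum_{(j,k)\in\calI}\psi_{jk}^2$ and
$\mu:=\E Z=\sum_{j,k}\pi_{jk}\psi_{jk}^2$. By \eqref{eq:pi} and the
hypotheses,
\begin{equation}\label{eq:mu}
n_s\ge\mu\ge\rho\norm{\Psi}_2^2
\ge\frac{8(m+n)\ell^4}{c_1^2\log^4(1+\eps)}
=\frac{8(m+n)(1+\eps+\zeta)^2}{\delta^2}.
\end{equation}
This proves the first claim. If $\norm{\hat\Psi}_2<1/\delta$, then
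$Z\le\norm{\hat\Psi}^2\le(m+n)\norm{\hat\Psi}_2^2\le\mu/4$. Since
$e^{-z}\le1-z/2$ on $[0,1]$, Markov's inequality gives
$$\PP(Z\le\mu/4)\le e^{\mu/4}\,\E e^{-Z}
\le e^{\mu/4}\prod_{j,k}\big(1-\pi_{jk}\psi_{jk}^2/2\big)\le e^{-\mu/4}.$$
Finally, $\nu\le1$ and $\log(1+\eps)\le\eps$ yield
$1\ge\rho\ge8\ell^4/((m+n)\eps^4)$. Together with \eqref{eq:mu}, this gives
$\mu/4\ge2(m+n)\zeta^2\ge16\zeta^2\ell^4/\eps^4$.
\end{proof}

The second lemma is a quantitative form of the classical fact that the support
of a nonsingular matrix contains a permutation; see, e.g., \cite{edmonds}.

\begin{lemma}\label{lem:perm}
If $A\in\R_+^{n\times n}$ is nonsingular and $\calU=\calU(\one_n/n,\one_n/n)$,
then $\kappa_{\calU}(A)\le\kappa(A)$.
\end{lemma}

\begin{proof}
Let $\sigma:=\sigma_{\min}(A)$, and replace by zero all entries of $A$ that
are smaller than $\sigma/n$. The change has Frobenius norm less than $\sigma$,
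so the matrix stays nonsingular. A nonzero term of its determinant gives a
permutation matrix $P\le nA/\sigma$. The plan $P/n$ then satisfies
$P/n\le A/\sigma=\kappa(A)A/\norm{A}_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:run}]
Call a step $(t,i)$ with $t<t_{\max}$ \emph{bad} if the run reaches it, the
hypotheses of Lemma \ref{lem:norm} hold there, and
$\norm{\hat\Psi_i^{(t)}}_2<1/\delta_i$. Those hypotheses are decided before
the sample is drawn. So, whatever the past, the step is bad with probability
at most $q_i$. The event $\calG$ that no step is bad therefore has probability
at least $\prod_i(1-q_i)^{t_{\max}}$.

Consider any such step on $\calG\cap\calH'$. There is a plan $S$ with
$S\le\hat c_2\hat\Psi/\norm{\hat\Psi}_2\le\hat c_2\delta\hat\Psi$. It is
feasible for \eqref{eq:sub}, with objective value at most
$\log(\hat c_2\delta)$. Since $\hat\psi_{jk}\le e^{-c_{jk}/\lambda}/\rho$, the
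minimizer $\tilde X$ satisfies
$$\log(\hat c_2\delta)
\ge\sum_{(j,k)\in\calI}\tilde x_{jk}\log\frac{\tilde x_{jk}}{\hat\psi_{jk}}
\ge\frac{\inner{C,\tilde X}}{\lambda}+\log\rho-\bar h,$$
where we used \eqref{eq:basic}. As $C\ge0$, it follows that
$g\le\inner{C,\tilde X}\le\lambda\bar h+\lambda\log(\hat c_2\delta/\rho)$.
Lemma \ref{lem:descent} now gives \eqref{eq:sharp}.

To deduce \eqref{eq:main}, note that $\bar d^2\ge1/\max\{m_i,n_i\}$ because
the marginals have unit mass. Hence $\bar d\sqrt{n_{s,i}}\ge1$ by Lemma
\ref{lem:norm}, and
$$\log\frac1{\rho_i}\le\bar d\sqrt{n_{s,i}+\iota m_in_i}\,\log\frac1{\rho_i},
\qquad
\log(\hat c_2\delta_i)\le\hat c_2\delta_i\le\frac{\hat c_2c_3}{\ell_i^2-c_3}.$$
This proves (i). Part (ii) follows from Lemma \ref{lem:perm}.
\end{proof}

\section{Counterexamples}\label{app:counter}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
\emph{The instances.} Let $r$ be even, and let $I$ and $J$ be the $r\times r$
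identity and all-ones matrices. Let $A\in[1/2,1]^{r\times r}$ have entries
that are algebraically independent over $\mathbb{Q}$. For a rational
$\tau\in(0,1)$ and a real $K\ge1$, put $B:=I+\tau(J-I)$ and take
\begin{align*}
\text{(a)}\quad&\Psi=\begin{pmatrix}A&B\end{pmatrix},
&&\text{uniform marginals},&&n_s=r^2;\\
\text{(b)}\quad&\Psi=\begin{pmatrix}A&B\\\tau J&A\end{pmatrix},
&&\mba=\frac1{4r}\begin{pmatrix}3\one_r\\\one_r\end{pmatrix},~
\mbb=\frac1{4r}\begin{pmatrix}\one_r\\3\one_r\end{pmatrix},&&n_s=r^2;\\
\text{(c)}\quad&\Psi=K(A\odot B),&&\text{uniform marginals},&&n_s=r^2/2.
\end{align*}
Let $f(X):=\inner{-\log\Psi,X}$, and let $X^{(0)}$ be a minimizer of $f$ over
the polytope. Choose $\gamma=0$, $t_{\max}=2$, $L=1/(12\bar d^2)$, and
$\lambda=\nu=\eps=\zeta=\iota=\Delta=1$. Then Assumption \ref{ass:lip} and
\eqref{eq:step} hold with $\alpha=1$, and
$$\bar R=\tfrac12\big(f(\tilde X^{(1)})-\min f\big).$$
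The samples are independent and identically distributed, with a law that does
not depend on $\tau$ or $K$. The inclusion probabilities are constant on each
$r\times r$ block and lie in $[1/8,1/2]$.

\emph{Typical samples.} Call a sample \emph{typical} if it contains a
permutation in each $r\times r$ block, and at most $3r/5$ diagonal positions
of the block involving $B$. By Hall's theorem, a block with no sampled
permutation has an unsampled $s\times(r+1-s)$ submatrix for some $s$. As in
\cite{er}, a union bound shows that this has probability at most
$2\sum_{s\ge1}(r^2(7/8)^{r/2})^s$, which tends to $0$. Together with the law
of large numbers, this shows that a sample is typical with probability tending
to $1$.

Fix $r$ so large that the samples at $t=0,1,2$ are all typical with
probability at least $0.99$, that $\Pi\ge0.99$, that Assumption
\ref{ass:sample} (ii) holds, and that the size condition holds for every
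$c_1\le8$. The first three terms of the bound in \eqref{eq:main} are now
fixed. It remains to choose the other constants so that, on typical samples,
$\calH$ holds and \eqref{eq:main} fails.

\emph{Feasibility and cost.} A typical sample supports a plan. In (a) and (c),
spread the mass evenly over one sampled permutation in each block. In (b),
give total masses $1/4$, $1/2$, $1/4$ to sampled permutations in the blocks
$A$, $B$, $A$. Disregard the constant $-\log K$ in the costs of (c), which
does not affect $\bar R$. Then all costs are nonnegative, and the same
construction with identity permutations shows that $\min f\le\log2$.

In (a) and (b), every plan puts mass at least $1/2$ on the block $B$ and at
most $3/(4r)$ on any entry. So a plan on a typical sample puts mass at least
$1/2-9/20=1/20$ on the off-diagonal positions of that block. In (c), this mass
is at least $2/5$. These positions cost at least $\log(1/\tau)$. Therefore, if
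the first sample is typical,
\begin{equation}\label{eq:large}
\bar R\ge\tfrac1{40}\log(1/\tau)-\tfrac12\log2.
\end{equation}

\emph{Condition numbers.} The restriction of $A$, or of $A\odot B$, to a set
of positions containing a permutation is nonsingular. Indeed, its determinant
is a nonzero polynomial with rational coefficients in the entries of $A$.

In (a) and (b), it follows that $\Psi$ and each of the finitely many typical
$\hat\Psi$ converge to matrices of full rank as $\tau\to0$. So $c_2$ and
$\hat c_2$ can be chosen independently of all sufficiently small $\tau$. Also
$\norm{\Psi}_2\ge\norm{A}_2\ge r/2$, so $c_1=8$ is admissible. The bound in
\eqref{eq:main} is then independent of $\tau$, and \eqref{eq:large} exceeds it
for small $\tau$.

In (c), first fix $\tau$ so that \eqref{eq:large} exceeds the sum of the first
three terms of the bound by more than $1$. The condition numbers of $\Psi$ and
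of the typical $\hat\Psi$ are finite and independent of $K$, which fixes $c_2$
and $\hat c_2$. Take $c_1:=2r/\norm{\Psi}_2$. As $K\to\infty$, we have
$c_1\to0$, so the last term of \eqref{eq:main} eventually falls below $1$.
\end{proof}

\end{document}
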